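# Finite-Sample Inference for Dyadic and Multiway Data under Actor Dissociation Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dyadic and multiway cluster-robust standard errors are motivated by one assumption: observations with no actor in common are independent. Their justification has required more, usually exchangeability or growth conditions on an unknown variance. We show that for bounded outcomes the one assumption is enough. On any network, at any sample size, and with arbitrary means, a weighted total exceeds its expectation by more than $z_{1-\alpha}\hat\sigma+C\Delta\log(1/\alpha)$ with probability at most $\alpha$, for every $\alpha\le1/4$. Here $\hat\sigma$ is the actor-sum standard error and $\Delta$ is the largest weight carried by one actor. The normal quantile cannot be lowered, the remainder has the optimal order, and non-Gaussian regimes are covered. We also characterize the networks on which the remainder can be omitted, prove a spectral central limit theorem for unbounded dyadic outcomes, and obtain finite-sample lower limits for contagion under latent homophily.

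**MSC:** 62G15, 60E15, 60F05, 91D30.

**Keywords:** dissociation, dyadic data, multiway clustering, self-normalization, cumulants, contagion.

## 1. Introduction

Observations on pairs of actors are dependent when the pairs overlap, and standard errors that allow for this are used throughout the social sciences [1, 8]. The assumption behind them is dissociation [18]: groups of observations with no actor in common are independent. Multiway clustering [5] makes the same assumption, with clusters in the role of actors. We ask how much this assumption delivers by itself.

Our main result is that, for bounded outcomes, it delivers a guarantee of the same form as independent sampling. If $\hat\theta$ is a weighted total with expectation $\theta$, then
$$
P\{\theta\ge\hat\theta-z_{1-\alpha}\hat\sigma-C\Delta\log(1/\alpha)\}\ge1-\alpha. \tag{1.1}
$$
The constant depends only on the number of actors per observation and the number of fitted means. There is no condition on the network, the true means, or the variance, and no latent-variable representation is assumed.

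The motivating problem is Clark's analysis of contagion on a fixed network [6]. Conditioning on the network makes the dyads non-exchangeable and their means unequal. Clark shows that the usual inclusion–exclusion variance can then be too small. He replaces it by the actor-sum variance and proves asymptotic coverage under four rate conditions and a covariance condition.

With $m$ dyads, maximum degree $D$, and variance $\sigma^2$ for the unweighted total, one of those rates is $mD^3/\sigma^4\to0$. On a complete network of $n$ actors it requires $\sigma^2\gg n^{5/2}$. On a regular network with $\sigma^2\asymp m$ it requires $D\ll\sqrt n$. Inequality (1.1) needs no rate. We also show that Clark's own limit is valid under a single rate condition, which holds in these two cases when $\sigma^2\gg n^2$ and $D\ll n$, respectively.

Earlier theory without exchangeability proceeds through dependency graphs or Stein's method [4, 10, 12, 23, 26] and concerns Gaussian limits. The finite-sample tail and cumulant bounds for dependency graphs [9, 13] scale with the worst-case variance $mD$, which can exceed the actor-sum variance by a factor of order $D$.

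For exchangeable arrays, Menzel [19] showed that non-Gaussian limits obstruct uniform inference, and [7, 11, 16] develop procedures that are robust to degeneracy. Those arguments use a representation by independent latent variables, which a dissociated array need not have (Example 5.2). Conservative variance estimation with unequal means is also studied in [25, 27]. For independent variables and functions of them, the closest relatives of (1.1) are [2, 14, 17].

The main new step is a product estimate, Lemma A.2. The variance estimator is itself a sum of dissociated terms, and its actor sums are at most a constant multiple of $\Delta$ times those of the data, in Euclidean norm. The other tools are established ones:

- exponential tilting within Stein's method [20];
- a cluster-expansion argument for zero-freeness [22];
- the passage from zero-free regions to cumulants, as in [15];
- linearization of the standard error, as in [14];
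- Tikhomirov's differential equation for a characteristic function [24].

Section 2 gives the setup and Section 3 the cumulant bounds. Section 4 develops one-sided inference and applies it to contagion. Section 5 shows what cannot be improved. Proofs are in Appendix A.

## 2. Notation and Setup

### 2.1 Fixed designs

There are $n$ actors and finitely many rows $a$. Row $a$ has a nonempty set $d_a$ of at most $k$ actors, a known nonzero weight $\omega_a$, and a random outcome $O_a$. Several rows may have the same actor set. Dyadic data have $k=2$. In $k$-way clustering, $d_a$ lists the clusters containing observation $a$.

All probabilities are conditional on this design. Unless stated otherwise, $O_a\in[0,1]$. For a set $A$ of actors, let $\mathcal G_A$ be the $\sigma$-field generated by $\{O_a:d_a\subseteq A\}$.

**Assumption 2.1 (Actor dissociation).** $\mathcal G_A$ and $\mathcal G_B$ are independent whenever $A\cap B=\varnothing$.

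This assumption is in force throughout. The estimator, its target, and the largest actor load are
$$
\hat\theta=\sum_a\omega_aO_a,\qquad \theta=E\hat\theta,\qquad \Delta=\max_g\sum_{a:\,g\in d_a}|\omega_a|.
$$

### 2.2 The actor-sum variance

To form residuals, the analyst partitions the rows into $p$ fixed cells, often with $p=1$. Outcomes in a cell need not share a mean. Let $\nu(a)$ be the cell of row $a$, and put
$$
W_\nu=\sum_{a\in\nu}|\omega_a|,\qquad \bar O_\nu=W_\nu^{-1}\sum_{a\in\nu}|\omega_a|O_a .
$$

**Definition 2.1 (Actor-sum variance).** For a set $S$ of actors, define
$$
\hat\Phi_S=\sum_{a:\,d_a\supseteq S}\omega_a(O_a-\bar O_{\nu(a)}),\qquad \hat\sigma^2=\sum_{|S|\text{ odd}}\hat\Phi_S^2 .
$$

For dyads only singletons contribute, and this is the estimator of [6]. In general it keeps the positive terms of the inclusion–exclusion estimator of [5]. The corresponding population quantities are
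$$
\Phi_S=\sum_{a:\,d_a\supseteq S}\omega_a(O_a-EO_a),\qquad b_S=\sum_{a:\,d_a\supseteq S}\omega_a(EO_a-E\bar O_{\nu(a)}),
$$
$$
\sigma^2=\operatorname{Var}\hat\theta,\qquad s_0^2=\sum_{|S|\text{ odd}}E\Phi_S^2,\qquad s^2=s_0^2+\sum_{|S|\text{ odd}}b_S^2 .
$$
We write $\kappa_j$ for the $j$th cumulant and $\Psi$ for the standard normal upper tail, so that $\Psi(z_{1-\alpha})=\alpha$.

## 3. Cumulant Bounds

**Proposition 3.1 (Conservative variance).** We have $\sigma^2\le s_0^2\le s^2$. If $k=2$, then $s_0^2=\sigma^2+\sum_{|S|=2}E\Phi_S^2$.

For dyads, $s_0^2$ is therefore the true variance plus the variance that independent dyads would have. The next result shows that it also controls every higher cumulant.

**Theorem 3.1 (Cumulant and Bernstein bounds).** There is a constant $C$, depending only on $k$, such that
$$
|\kappa_j(\hat\theta)|\le j!\,s_0^2\,(C\Delta)^{j-2}\qquad(j\ge3),
$$
and, for all $t>0$,
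$$
P(|\hat\theta-\theta|>t)\le2\exp\{-C^{-1}\min(t^2/s_0^2,\ t/\Delta)\}.
$$

Up to the constant, these are the bounds for a sum of independent variables of size at most $\Delta$ and total variance $s_0^2$. They hold even though, on a complete network, every actor sum may depend on every other.

## 4. Estimation and One-Sided Inference

### 4.1 Finite-sample actor-sharing inference

**Theorem 4.1 (Finite-sample lower limit).** There is a constant $C_k$, depending only on $k$, such that for every design, every dissociated law, and every $0<\alpha\le1/4$,
$$
P\{\theta\ge\hat\theta-z_{1-\alpha}\hat\sigma-C_k\,p\,\Delta\log(1/\alpha)\}\ge1-\alpha .
$$

Reversing the signs of the weights gives an upper limit. The theorem also bounds the error of the uncorrected limit $\hat\theta-z_{1-\alpha}\hat\sigma$ through a ratio that the analyst observes.

**Corollary 4.1 (Observable error bound).** For $0<\alpha<1/4$ and every $\varepsilon>0$,
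$$
P\{\theta<\hat\theta-z_{1-\alpha}\hat\sigma\ \text{ and }\ p\Delta\le\varepsilon\hat\sigma\}\le\alpha+\frac{C_k\log(1/\alpha)}{1/4-\alpha}\,\varepsilon .
$$

### 4.2 The uncorrected limit

We now consider sequences of designs, with $k$ and $0<\alpha<1/2$ fixed.

**Theorem 4.2 (When the remainder can be omitted).**

(a) If $p\Delta/s\to0$, then $\hat\sigma/s\to1$ in probability and
$$
\liminf P\{\theta\ge\hat\theta-z_{1-\alpha}\hat\sigma\}\ge1-\alpha. \tag{4.1}
$$

(b) Let the rows be the $m$ edges of a simple graph with maximum degree $D$, with unit weights and $p=1$. Let $\mathcal P(\varepsilon)$ be the set of dissociated laws with $\operatorname{Var}O_a\ge\varepsilon$ for all $a$. Then (4.1) holds uniformly over $\mathcal P(\varepsilon)$ for every $\varepsilon\in(0,1/4]$ if and only if $D^2/m\to0$.

Part (b) excludes complete networks because one actor may have a large effect there. For dyads, we can instead restrict the actual fluctuations. This covers dense networks and unbounded outcomes.

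Let $\mathbf X$ be the symmetric $n\times n$ matrix with zero diagonal and off-diagonal entries $\Phi_{\{g,h\}}$. Put
$$
\Xi=\max_g|\Phi_{\{g\}}|+\|\mathbf X\|_{\rm op}.
$$

**Theorem 4.3 (Spectral central limit theorem).** Suppose that every $d_a$ is a pair, the weights are positive, and $p=1$. Let the outcomes be real with finite fourth moments. If
$$
\Delta\Big/\sum_a\omega_a\to0\qquad\text{and}\qquad E\,\Xi^4/s^4\to0,
$$
then $\hat\sigma/s\to1$ in probability and (4.1) holds. Along any subsequence with $\sigma/s\to\rho$, the law of $(\hat\theta-\theta)/s$ tends to $N(0,\rho^2)$.

To compare conditions, suppose the entries of $\mathbf X$ have bounded fourth moments. Since $\Xi\le2\max_g\sum_h|\mathbf X_{gh}|$, we have $E\Xi^4=O(mD^3)$. The rate $mD^3/\sigma^4\to0$ thus implies our condition on $\Xi$.

The converse fails. Take independent entries on a complete network, with variances bounded below. Then
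$$
E\Xi^4\le8\sum_gE\Phi_{\{g\}}^4+8E\operatorname{tr}\mathbf X^4=O(n^3)
$$
and $\sigma^4\asymp n^4$. Theorem 4.3 applies, although $mD^3/\sigma^4\to\infty$.

### 4.3 Risk-ratio targets

In the contagion design of [6], the rows are directed connected dyads $(i,j)$, and the outcome is the second-wave state of ego $i$. A cell $(y,x)$ consists of the $n_{yx}>0$ rows with lagged alter state $y\in\{0,1\}$ and measured stratum $x$. Given positive stratum weights $w_x$ summing to one, put
$$
\hat R_y=\sum_xw_x\bar O_{yx},\qquad R_y=E\hat R_y,
$$
and suppose $R_0>0$. Under his finite-frame bridge and sensitivity restrictions, Clark [6, Section 5.2] proves that the naturally connected causal risk ratio satisfies
$$
\mathrm{CRR}\ge\frac{R_1/R_0}{BF}, \tag{4.2}
$$
where $BF$ is a prespecified bias factor. With an additional transport condition and its own factor, the forced-contact ratio satisfies the same inequality. We use only (4.2).

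For $\gamma\ge0$, give exposed rows weight $w_x/n_{1x}$ and unexposed rows weight $-\gamma w_x/n_{0x}$, dropping rows of weight zero. Let $\hat\sigma(\gamma)$ and $\Delta(\gamma)$ be the resulting standard error and load. Define
$$
L_\alpha=\inf\{\gamma\ge0:\ \hat R_1-\gamma\hat R_0\le z_{1-\alpha}\hat\sigma(\gamma)+C_2\,p\,\Delta(\gamma)\log(1/\alpha)\}.
$$

**Corollary 4.2 (Lower limits for contagion).** Suppose (4.2) holds.

(a) For every network and every $0<\alpha\le1/4$, we have $P(\mathrm{CRR}\ge L_\alpha/BF)\ge1-\alpha$.

(b) Define $\Delta$ and $s$ using the weights $(2y-1)w_x/(n_{yx}R_y)$. Let $\tilde\sigma$ be the actor-sum standard error computed with $\hat R_y$ in place of $R_y$ in these weights. Suppose $p$ is bounded, $R_0$ and $R_1$ are bounded away from zero, and $\Delta/s\to0$. Then, for $0<\alpha<1/2$,
$$
\liminf P\Big\{\mathrm{CRR}\ge\frac{\hat R_1/\hat R_0}{BF}\,e^{-z_{1-\alpha}\tilde\sigma}\Big\}\ge1-\alpha .
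$$

The limit in (b) is that of [6, Theorem 5.1]. The condition $\Delta/s\to0$ replaces its four rates and its cell-total covariance assumption.

## 5. Sharpness

The quantile in Theorem 4.1 cannot be lowered. On a complete network with unit weights and $p=1$, let $O_{gh}=(\xi_g+\xi_h)/2$ for independent fair bits $\xi_g$. Then $\hat\theta$ is a multiple of a binomial variable, $\hat\sigma/\sigma\to1$ in probability, and $\Delta/\sigma\to0$. Coverage therefore tends to exactly $1-\alpha$.

A contamination argument in the manner of [3] shows that no procedure avoids the remainder.

**Proposition 5.1 (The remainder is necessary).** Let the weights be positive. Suppose a statistic $L$ satisfies $P(L>\theta)\le\alpha$ for every dissociated law on the design. Then, for every such law and every set $J$ of actors with $2^{|J|}\alpha\le1/2$,
$$
P\Big\{\theta-L\ge\tfrac12\sum_{a:\,d_a\cap J\ne\varnothing}\omega_aEO_a\Big\}\ge\tfrac12 .
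$$

Suppose all means are at least $\varepsilon$, and $\lfloor\log_2(1/\alpha)\rfloor-1$ actors have load at least $\Delta/2$. Taking these actors as $J$ gives a gap of at least $\varepsilon|J|\Delta/(4k)$. This is of order $\Delta\log(1/\alpha)$, even when the outcomes are constant.

**Example 5.1 (The uncorrected limit can fail).** Let $n$ actors cast independent fair votes $\xi_g=\pm1$. On the complete network, record the disagreements $O_{gh}=(1-\xi_g\xi_h)/2$, with unit weights and $p=1$. Writing $Z=n^{-1/2}\sum_g\xi_g$, we have
$$
\hat\theta-\theta=n(1-Z^2)/4,\qquad \hat\sigma^2=n^2Z^2(1-Z^2/n)/4 .
$$
The studentized statistic tends in law to $(1-Z^2)/(2|Z|)$ with $Z$ standard normal. The nominal 5% test therefore has limiting size about 22%. This is a degeneracy of the kind studied in [19], and Theorem 4.1 covers it. Here $\max_g|\Phi_{\{g\}}|/s\to0$ in $L^4$, so the operator norm cannot be dropped from Theorem 4.3.

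**Example 5.2 (Singletons do not suffice when $k=3$).** Let $\Pi$ be the $q\times q$ matrix with all entries $1/q$. Take a centered Gaussian $q\times q\times q$ array with covariance $\Pi^{\otimes3}+(I-\Pi)^{\otimes3}$. Entries differing in all three coordinates have covariance $q^{-3}-q^{-3}=0$, so the array is dissociated.

Its total has variance $q^3$, while the variances of its $3q$ one-way cluster totals sum to $3q^2$. Clipping the entries at a high level and rescaling gives a bounded array with nearly the same ratio $3/q$. On many independent copies, the sum of the one-way variance estimators is thus anti-conservative for $q\ge4$. The Efron–Stein inequality rules this out when each outcome is generated by independent variables attached to its own actors and row.

## 6. Discussion

For bounded dissociated outcomes, the accuracy of actor-sum inference is governed by the load of the busiest actor relative to the standard error. The same ratio governs one-way clustering. It is observable, and Corollary 4.1 suggests reporting it alongside the confidence limit.

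The results have three limitations. The constant $C_k$ can be extracted from the proof, but we have not optimized it, and the resulting value is too large for routine use. The finite-sample statements require bounded outcomes. Finally, $\hat\sigma$ estimates $s$ and not $\sigma$, so inference remains conservative when the two differ.

## Appendix A. Proofs

The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the rank $r$ defined below, which is always bounded in terms of $k$.

### A.1 Local sums

A *local sum of rank $r$* is a family $F=(F_f)$, indexed by actor sets with $1\le|f|\le r$, in which $F_f$ is $\mathcal G_f$-measurable. Put $\Phi_S(F)=\sum_{f\supseteq S}F_f$, and write $F$ also for the total $\Phi_\varnothing(F)$. Define
$$
\ell(F)=\max_g\sum_{f\ni g}\|F_f\|_\infty,\qquad N(F)^2=\sum_{S\ne\varnothing}\Phi_S(F)^2,\qquad v(F)=\sum_{S\ne\varnothing}\operatorname{Var}\Phi_S(F).
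$$
Each of $\ell$, $N$ and $\sqrt v$ satisfies the triangle inequality, and $v(F)\le EN(F)^2$.

We call $F$ *centered* if every term has mean zero, and write $F^\circ=(F_f-EF_f)$. Then $\ell(F^\circ)\le2\ell(F)$ and $v(F^\circ)=v(F)$. Jensen's inequality gives $N(F^\circ)\le N(F)+EN(F)$.

**Lemma A.1 (Variance identity).** If the terms of $F$ are square integrable, then
$$
\operatorname{Var}F=\sum_{S\ne\varnothing}(-1)^{|S|-1}\operatorname{Var}\Phi_S(F).
$$
In particular, $\operatorname{Var}F\le\sum_{|S|\text{ odd}}\operatorname{Var}\Phi_S(F)\le v(F)\le2\sum_{|S|\text{ odd}}\operatorname{Var}\Phi_S(F)$.

*Proof.* Terms with disjoint index sets are uncorrelated, and
$$
1\{f\cap f'\ne\varnothing\}=\sum_{\varnothing\ne S\subseteq f\cap f'}(-1)^{|S|-1}. \tag{A.1}
$$
Multiply by $\operatorname{Cov}(F_f,F_{f'})$ and sum over $f,f'$. The last inequality follows from $\operatorname{Var}F\ge0$. ∎

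Let $M(F)$ be the symmetric matrix with entries $\Phi_{S\cup R}(F)$, indexed by nonempty sets $S,R$. Its absolute row sums are at most $2^r\sum_{f\supseteq S}|F_f|$, so
$$
\|M(F)\|_{\rm op}\le2^r\ell(F). \tag{A.2}
$$
We regard a quadratic expression in $F$ as a local sum of rank $2r$ by assigning each product $F_fF_{f'}$ to the index $f\cup f'$.

**Lemma A.2 (Product estimate).** Let $\mathcal S$ be a family of nonempty sets and let $\beta=(\beta_S)_{S\in\mathcal S}$ be deterministic. Put
$$
U=\sum_{S\in\mathcal S}\Phi_S(F)^2,\qquad \Lambda=\sum_{S\in\mathcal S}\beta_S\Phi_S(F).
$$
Then:

1. $N(U)\le C\|M(F)\|_{\rm op}N(F)$ and $\ell(U)\le2^{r+1}\ell(F)^2$.
2. $N(\Lambda)\le\|M(F)\|_{\rm op}|\beta|_2$ and $\ell(\Lambda)\le2^r|\beta|_\infty\ell(F)$.
3. $N(F^2)^2\le CN(F)^2\{F^2+N(F)^2\}$.

*Proof.* Expanding $\prod_{g\in R}\{1_f(g)+1_{f'}(g)-1_f(g)1_{f'}(g)\}$ gives
$$
1\{R\subseteq f\cup f'\}=\sum_{A\cup B=R}(-1)^{|A\cap B|}1\{A\subseteq f\}1\{B\subseteq f'\}.
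$$
Hence
$$
\Phi_R(U)=\sum_{A\cup B=R}(-1)^{|A\cap B|}G_{AB},\qquad G_{AB}=\sum_{S\in\mathcal S}\Phi_{S\cup A}(F)\Phi_{S\cup B}(F).
$$
Only sets with $|R|\le2r$ contribute, and each has at most $9^r$ pairs $(A,B)$. If $R$ is nonempty, so is $A$ or $B$. By Cauchy–Schwarz and symmetry,
$$
N(U)^2\le2\cdot9^r\sum_B\sum_{A\ne\varnothing}G_{AB}^2. \tag{A.3}
$$

For fixed $B$, the vector $(G_{AB})_{A\ne\varnothing}$ is $M(F)$ applied to the vector $(1\{S\in\mathcal S\}\Phi_{S\cup B}(F))_{S\ne\varnothing}$. A set of size at most $r$ has at most $3^r$ representations as $S\cup B$. The double sum in (A.3) is therefore at most $3^r\|M(F)\|_{\rm op}^2N(F)^2$.

The load of an actor $g$ in $U$ is at most
$$
2\sum_{f\ni g}\|F_f\|_\infty\sum_{\varnothing\ne S\subseteq f}\ \sum_{f'\supseteq S}\|F_{f'}\|_\infty\le2^{r+1}\ell(F)^2.
$$
This proves part 1.

For part 2, the terms of $\Lambda$ are $\Lambda_f=F_f\sum_{S\in\mathcal S,\,S\subseteq f}\beta_S$, which gives the load bound. Also $\Phi_R(\Lambda)=\sum_{S\in\mathcal S}\Phi_{R\cup S}(F)\beta_S$, which gives the norm bound.

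For part 3, the derivation of (A.3) applies to $F^2$ with $G_{AB}=\Phi_A(F)\Phi_B(F)$. ∎

### A.2 Proofs of the bounds

In this subsection $F$ is centered, has rank $r$, and satisfies $\ell(F)\le\ell<\infty$. For real $\lambda$, write $E_\lambda[\,\cdot\,]=E[\,\cdot\,e^{\lambda F}]/Ee^{\lambda F}$.

**Lemma A.3 (Tilting).** Let $Y$ be a centered local sum of rank $r'$ with bounded terms. If $|\lambda|r'\ell\le1$, then
$$
|E_\lambda Y|\le|\lambda|\,E_\lambda[N(Y)N(F)]+2^{r'}\lambda^2\ell(Y)\,E_\lambda N(F)^2 .
$$

*Proof.* For an index $f$ of $Y$, let $H_f=\sum_{f':\,f'\cap f\ne\varnothing}F_{f'}$. The variable $F-H_f$ is $\mathcal G_{f^c}$-measurable, so $E[Y_fe^{\lambda(F-H_f)}]=0$. It follows that
$$
E_\lambda Y=E_\lambda\sum_fY_f(1-e^{-\lambda H_f}).
$$
We have $|\lambda H_f|\le1$, and $|1-e^{-x}-x|\le x^2$ for $|x|\le1$.

By (A.1), $H_f=\sum_{\varnothing\ne S\subseteq f}(-1)^{|S|-1}\Phi_S(F)$. The linear term therefore satisfies
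$$
\Big|\sum_fY_fH_f\Big|=\Big|\sum_{S\ne\varnothing}(-1)^{|S|-1}\Phi_S(Y)\Phi_S(F)\Big|\le N(Y)N(F),
$$
and the quadratic term satisfies
$$
\sum_f|Y_f|H_f^2\le2^{r'}\sum_{S\ne\varnothing}\Phi_S(F)^2\sum_{f\supseteq S}|Y_f|\le2^{r'}\ell(Y)N(F)^2 .
$$
Combining these bounds proves the lemma. ∎

**Lemma A.4 (Zero-free disc).** $Ee^{\zeta F}\ne0$ for all complex $\zeta$ with $2\cdot3^r|\zeta|\ell\le\log(3/2)$.

*Proof.* This is a standard cluster-expansion argument; compare [22]. Put $u_f=e^{\zeta F_f}-1$, so that $|u_f|\le\epsilon_f:=2|\zeta|\|F_f\|_\infty$. Call a nonempty family $\Gamma$ of index sets a *cluster at $g$* if its intersection graph is connected and its union $\cup\Gamma$ contains $g$. Define
$$
\tau_j=1+\max_g\sum_{\Gamma\text{ cluster at }g,\ |\Gamma|\le j}\ \prod_{f\in\Gamma}2^r\epsilon_f .
$$

Remove from a cluster at $g$ the sets that contain $g$. Each remaining component is a smaller cluster at some actor of a removed set, and distinct components use distinct actors. Hence
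$$
\tau_j\le\max_g\prod_{f\ni g}(1+2^r\epsilon_f\tau_{j-1}^r)\le\exp\{2|\zeta|\ell(2\tau_{j-1})^r\}.
$$
Since $\tau_0=1$, induction gives $\tau_j\le3/2$ for all $j$.

Let $Z(A)=E\prod_{f\subseteq A}(1+u_f)$, with $Z(\varnothing)=1$. For $g\in A$, expand the product and separate the component that covers $g$. Dissociation gives
$$
Z(A)=Z(A\setminus\{g\})+\sum_\Gamma E\Big[\prod_{f\in\Gamma}u_f\Big]Z(A\setminus\cup\Gamma),
$$
where $\Gamma$ runs over the clusters at $g$ contained in $A$.

We claim that $|Z(A)|\ge|Z(A\setminus\{g\})|/2$. If the claim holds for smaller sets, then $|Z(A\setminus\cup\Gamma)|\le2^{r|\Gamma|}|Z(A\setminus\{g\})|$. The sum over $\Gamma$ then has modulus at most $|Z(A\setminus\{g\})|/2$, which proves the claim for $A$. Thus no $Z(A)$ vanishes. ∎

**Proposition A.1 (Bounds for local sums).** With $v=v(F)$,
$$
|\kappa_j(F)|\le j!\,v\,(C\ell)^{j-2}\quad(j\ge3),\qquad P(|F|>t)\le2e^{-c\min(t^2/v,\ t/\ell)}\quad(t>0).
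$$

*Proof.* Let $U=N(F)^2$, so that $EU=v$. Lemma A.2 and (A.2) give
$$
\ell(U^\circ)\le C\ell^2,\qquad N(U^\circ)\le C\ell\{N(F)+\sqrt v\}.
$$
Apply Lemma A.3 with $Y=U^\circ$. For $2r|\lambda|\ell\le1$,
$$
E_\lambda U-v\le C|\lambda|\ell\,(E_\lambda U+v).
$$
Hence $E_\lambda U\le2v$ whenever $|\lambda|\le\lambda_0:=c/\ell$, provided $c$ is small enough.

Let $K(\lambda)=\log Ee^{\lambda F}$. Lemma A.3 with $Y=F$ gives, after decreasing $c$ if necessary,
$$
|K'(\lambda)|\le|\lambda|(1+2^r|\lambda|\ell)E_\lambda U\le4|\lambda|v .
$$
So $K(\lambda)\le2\lambda^2v$ for $|\lambda|\le\lambda_0$. The tail bound follows by Markov's inequality.

Decrease $c$ again so that Lemma A.4 applies. Then $K$ extends analytically to the complex disc $|\zeta|\le\lambda_0$, where
$$
\operatorname{Re}K(\zeta)=\log|Ee^{\zeta F}|\le K(\operatorname{Re}\zeta)\le2\lambda_0^2v .
$$
Carathéodory's inequality states that an analytic function on this disc, vanishing at zero and with real part at most $A$, has $j$th Taylor coefficient at most $2A\lambda_0^{-j}$ in modulus. Therefore $|\kappa_j(F)|\le4\,j!\,v\lambda_0^{2-j}$. For $j\ge3$, the factor 4 can be absorbed into $C$. ∎

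*Proof of Proposition 3.1 and Theorem 3.1.* Let
$$
X_f=\sum_{a:\,d_a=f}\omega_a(O_a-EO_a).
$$
This is a centered local sum of rank $k$ with total $X=\hat\theta-\theta$. It satisfies $\Phi_S(X)=\Phi_S$ and $\ell(X)\le\Delta$. Lemma A.1 gives Proposition 3.1 and the bound $v(X)\le2s_0^2$. Proposition A.1 then gives Theorem 3.1. ∎

### A.3 Finite-sample inference

The normal hazard rate at $z\ge0$ lies between $z$ and $z+1$, and $\Psi(1/2)>e^{-5/4}$. Consequently, for $z'\ge z\ge1/2$,
$$
\Psi(z')\le\Psi(z)e^{-z(z'-z)},\qquad e^{-5z^2}\le\Psi(z)\le e^{-z^2/2}. \tag{A.4}
$$

We use the following consequence of [21, Lemma 2.3], with $\gamma=0$ in its notation. There are absolute constants $c_*,C_*>0$ with this property. If $E\xi=0$, $E\xi^2=1$, and $|\kappa_j(\xi)|\le j!\,\delta^{j-2}$ for all $j\ge3$, then
$$
P(\xi>x)\le\Psi(x)\exp\{C_*\delta(1+x^3)\}\qquad(0\le x\le c_*/\delta). \tag{A.5}
$$

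**Lemma A.5 (Normal quantile bound).** Let $F$ be bounded with mean zero. Suppose $u,b>0$ satisfy $\operatorname{Var}F\le u^2$ and $|\kappa_j(F)|\le j!\,u^2b^{j-2}$ for all $j\ge3$. There is an absolute constant $C$ such that
$$
P(F>uz+Cbz^2)\le\Psi(z)\qquad(z\ge1/2).
$$

*Proof.* Write $\tau^2=\operatorname{Var}F$. Summing the cumulant series gives
$$
\log Ee^{\lambda F}\le\lambda^2\tau^2/2+2u^2b\lambda^3\qquad(0\le\lambda\le1/(2b)).
$$
Put $C_1=1024C_*$ and $c_0=\min(3/8192,\ 1/C_1,\ c_*/128)$. There are three cases.

*Case 1: $bz\ge c_0u$.* Take $\lambda=1/(2b)$. Markov's inequality bounds the probability by $\exp(z^2/c_0^2-Cz^2/2)$. For large $C$ this is at most $e^{-5z^2}\le\Psi(z)$.

*Case 2: $bz<c_0u$ and $\tau\le u/4$.* Take $\lambda=16z/u$. Then
$$
P(F>uz)\le\exp\{(-16+8+8192c_0)z^2\}\le e^{-5z^2}\le\Psi(z).
$$

*Case 3: $bz<c_0u$ and $\tau>u/4$.* The variable $F/\tau$ satisfies the hypothesis of (A.5) with $\delta=64b/u$. Let $x=z+C_1bz^2/u$. Then $x\le2z\le c_*/\delta$ and $1+x^3\le16z^3$. By (A.5) and (A.4),
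$$
P(F>ux)\le P(F/\tau>x)\le\Psi(x)e^{C_1bz^3/u}\le\Psi(z).
$$
Taking $C\ge C_1$ completes the proof. ∎

*Proof of Theorem 4.1.* Put $z=z_{1-\alpha}>1/2$. Since $z^2\le2\log(1/\alpha)$, it suffices to prove
$$
P(X-z\hat\sigma>Cp\Delta z^2)\le\alpha .
$$
If $s<z\Delta$, this follows from Theorem 3.1 and Lemma A.5 with $u=z\Delta$. Assume from now on that $s\ge z\Delta$.

*Step 1: the variance estimator with deterministic centering.* Let $V=\sum_{|S|\text{ odd}}(\Phi_S+b_S)^2$, so that $EV=s^2$. Apply Lemma A.2 to $X$, with $\mathcal S$ the odd sets and $\beta_S=b_S$. Then $Y:=V-s^2=U^\circ+2\Lambda$ is a centered local sum. Since $|b_S|\le\Delta$ and $v(X)\le2s^2$,
$$
\ell(Y)\le C\Delta^2,\qquad v(Y)\le C\Delta^2s^2. \tag{A.6}
$$
Because $|\sqrt V-s|\le|Y|/s$, we also have
$$
\sqrt V=s+\frac{Y}{2s}-\frac{(\sqrt V-s)^2}{2s}\ge s+\frac{Y}{2s}-\frac{Y^2}{2s^3}. \tag{A.7}
$$

*Step 2: the fitted means.* Put
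$$
T_\nu=\sum_{a\in\nu}|\omega_a|(O_a-EO_a),\qquad Q=\sum_\nu T_\nu^2/W_\nu .
$$
We have $\hat\Phi_S=\Phi_S+b_S-e_S$, where $e_S=\sum_{a:\,d_a\supseteq S}\omega_aT_{\nu(a)}/W_{\nu(a)}$. By the triangle and Cauchy–Schwarz inequalities,
$$
(\hat\sigma-\sqrt V)^2\le\sum_{S\ne\varnothing}e_S^2\le\Delta\sum_{S\ne\varnothing}\ \sum_{a:\,d_a\supseteq S}|\omega_a|\frac{T_{\nu(a)}^2}{W_{\nu(a)}^2}\le2^k\Delta Q. \tag{A.8}
$$
Thus $z\hat\sigma\ge z\sqrt V-Q-2^k\Delta z^2$.

Each row meets rows of total absolute weight at most $k\Delta$, so $ET_\nu^2\le k\Delta W_\nu$. Viewed as a local sum, $T_\nu$ satisfies $N(T_\nu)^2\le2^k\Delta W_\nu$. Part 3 of Lemma A.2 then gives $v(T_\nu^2/W_\nu)\le C\Delta^2$. The load of an actor $g$ in $Q$ is at most $2\sum_\nu\sum_{a\in\nu:\,g\in d_a}|\omega_a|$. In summary,
$$
EQ\le kp\Delta,\qquad\sqrt{v(Q)}\le Cp\Delta,\qquad\ell(Q)\le2\Delta. \tag{A.9}
$$

*Step 3: reduction to one local sum.* Define
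$$
F=X-\frac z{2s}Y+Q^\circ,
$$
a centered local sum of rank $2k$. Steps 1 and 2 give
$$
X-z\hat\sigma\le F-zs+\frac{zY^2}{2s^3}+2^k\Delta z^2+kp\Delta. \tag{A.10}
$$
Since $z\Delta\le s$, we have $\ell(F)\le C\Delta$. By Lemma A.1, (A.6) and (A.9),
$$
\operatorname{Var}F\le u^2,\qquad v(F)\le2u^2,\qquad\text{where } u=s+C(z+p)\Delta .
$$

Put $t=zs/\Delta$ and $z'=z+\Delta/s$. Then $t\ge z^2\ge1/4$ and $z'\le5z$. Proposition A.1, Lemma A.5 and (A.4) yield
$$
P(F>uz'+C\Delta z'^2)\le\Psi(z')\le\alpha e^{-z^2/t}\le\alpha-\frac{\alpha z^2}{2t}\le\alpha-e^{-13t}. \tag{A.11}
$$
The last step uses $\alpha\ge e^{-5t}$ and $z^2/(2t)\ge1/(8t)\ge e^{-8t}$.

*Step 4: the quadratic remainder.* For $A\ge1$, the event $zY^2/(2s^3)>A\Delta z^2$ is the event $|Y|>\Delta s\sqrt{2At}$. Since $s/\Delta\ge\sqrt t$, Proposition A.1 and (A.6) bound its probability by $2e^{-c\sqrt A\,t}$. As $t\ge1/4$, this is at most $e^{-13t}$ for some $A$ depending only on $k$.

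This event and the event in (A.11) have total probability at most $\alpha$. Outside them, (A.10) gives
$$
X-z\hat\sigma\le uz'-zs+Cp\Delta z^2 .
$$
Finally, $uz'-zs=\Delta+C(z+p)\Delta z'\le Cp\Delta z^2$. ∎

*Proof of Corollary 4.1.* Put $z'=z_{1-\alpha}-C_k\varepsilon\log(1/\alpha)$ and $\alpha'=\Psi(z')$. Then $\alpha\le\alpha'\le\alpha+C_k\varepsilon\log(1/\alpha)$. If $\alpha'>1/4$, the claimed bound exceeds one. Otherwise the event in the statement implies $X>z'\hat\sigma+C_kp\Delta\log(1/\alpha')$, which has probability at most $\alpha'$ by Theorem 4.1. ∎

### A.4 The uncorrected limit

*Proof of Theorem 4.2.* (a) The bounds (A.6), (A.8) and (A.9) hold for every design. They give
$$
\operatorname{Var}V\le C\Delta^2s^2,\qquad E(\hat\sigma-\sqrt V)^2\le Cp\Delta^2,
$$
so $\hat\sigma/s\to1$ in probability. By Theorem 3.1, every cumulant of $X/s$ of order at least three tends to zero. Every subsequence therefore has a further subsequence along which $X/s$ tends in law to $N(0,\rho^2)$ for some $\rho\in[0,1]$. Since $z_{1-\alpha}>0$, (4.1) follows.

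(b) Here $\Delta=D$, and Proposition 3.1 gives $s^2\ge\varepsilon m$. If $D^2/m\to0$, part (a) applies to every sequence of laws in $\mathcal P(\varepsilon)$, which gives uniformity.

Conversely, suppose $D\ge c_1\sqrt m$ along a subsequence, and let actor $g$ have degree $D$. Take independent fair bits $\eta_a$ and an independent Bernoulli$(\pi)$ variable $\xi$. For $0<\delta\le1/2$, set
$$
O_a=\delta\eta_a+\tfrac12\big(1-\xi\,1\{g\in d_a\}\big).
$$
This law belongs to $\mathcal P(\delta^2/4)$. On the event $\xi=0$,
$$
X=\pi D/2+\delta\sum_a(\eta_a-\tfrac12),\qquad\hat\sigma=\delta\hat\sigma_\eta,
$$
where $\hat\sigma_\eta$ is the standard error computed from the $\eta_a$. It satisfies $E\hat\sigma_\eta^2\le m/2$. Markov's inequality gives
$$
P(X>z_{1-\alpha}\hat\sigma)\ge1-\pi-\frac{2\delta(1+z_{1-\alpha})}{\pi c_1}.
$$
Choosing $\pi$ and then $\delta$ small makes this arbitrarily close to one. ∎

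*Proof of Theorem 4.3.* Rescale the weights so that $s=1$. Put $\eta=(E\Xi^4)^{1/4}\to0$ and $N=N(X)$, and write $\Phi_g=\Phi_{\{g\}}$.

The matrix $M(X)$ has three distinct nonzero blocks.

- The singleton block is $\operatorname{diag}(\Phi_g)+\mathbf X$.
- The pair block is $\operatorname{diag}(X_f)$.
- The mixed block has entries $X_f1\{g\in f\}$. Its squared norm is at most $2\max_g\sum_h\mathbf X_{gh}^2\le2\|\mathbf X\|_{\rm op}^2$.

Hence $\|M(X)\|_{\rm op}\le4\Xi$. For any family $\mathcal S$ of nonempty sets, Lemmas A.1 and A.2 now give
$$
\operatorname{Var}\sum_{S\in\mathcal S}\Phi_S^2\le CE[\Xi^2N^2]\le C\eta^2(EN^4)^{1/2}.
$$
Take all nonempty sets and use $EN^2\le2$. This gives $EN^4\le4+C\eta^2(EN^4)^{1/2}$, so $EN^4=O(1)$. Each of the variances above is therefore $O(\eta^2)$.

Part 2 of Lemma A.2 likewise gives $\operatorname{Var}\sum_gb_{\{g\}}\Phi_g=O(\eta^2)$, so $V\to1$ in probability. Inequality (A.8) does not use boundedness, and here $Q=X^2/\sum_a\omega_a$. Thus $E(\hat\sigma-\sqrt V)^2\le4\Delta/\sum_a\omega_a\to0$, and $\hat\sigma\to1$ in probability.

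Let $\varphi(t)=Ee^{itX}$. For $f=\{g,h\}$, put $H_f=\Phi_g+\Phi_h-X_f$. As in Lemma A.3,
$$
\varphi'(t)=iE\Big[e^{itX}\sum_fX_f(1-e^{-itH_f})\Big].
$$
With $w_g=1-e^{-it\Phi_g}$, the inner sum equals
$$
\sum_g\Phi_gw_g-\tfrac12w^\top\mathbf Xw+\sum_{f=\{g,h\}}X_f(1-e^{itX_f})(1-w_g)(1-w_h).
$$
Up to errors bounded by $Ct^2\Xi N^2$, these three terms are $it\sum_g\Phi_g^2$, zero, and $-it\sum_fX_f^2$, respectively.

The variable $\sum_g\Phi_g^2-\sum_fX_f^2$ has mean $\sigma^2$ and variance $O(\eta^2)$. Also $E[\Xi N^2]=O(\eta)$. Therefore
$$
\varphi'(t)=-t\sigma^2\varphi(t)+O\{(|t|+t^2)\eta\}.
$$
Integration gives $|\varphi(t)-e^{-\sigma^2t^2/2}|\le C(t^2+|t|^3)\eta$. This proves the stated convergence, and (4.1) follows as in Theorem 4.2(a). ∎

### A.5 Risk ratios and the lower bound

*Proof of Corollary 4.2.* (a) At $\gamma=R_1/R_0$, the statistic $\hat R_1-\gamma\hat R_0$ has mean zero. By Theorem 4.1, this $\gamma$ belongs to the set defining $L_\alpha$ with probability at least $1-\alpha$. Now apply (4.2).

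(b) The total absolute weight is $1/R_0+1/R_1=O(1)$, so $s^2=O(\Delta)$. Together with $\Delta/s\to0$, this implies $\Delta\to0$. The variance bound used in Step 2 gives $\hat R_y/R_y=1+O_p(\sqrt\Delta)$. By Taylor's theorem,
$$
\log(\hat R_1/\hat R_0)-\log(R_1/R_0)=X+O_p(\Delta).
$$
The vector of actor scores from either arm has Euclidean length $O(\sqrt\Delta)$. Replacing $R_y$ by $\hat R_y$ multiplies that vector by $1+O_p(\sqrt\Delta)$, so $\tilde\sigma=\hat\sigma+O_p(\Delta)$. Both errors are $o_p(s)$. The argument for Theorem 4.2(a) and inequality (4.2) complete the proof. ∎

*Proof of Proposition 5.1.* Draw the outcomes from $P$ and toss an independent fair coin for each actor in $J$. Set to zero every outcome involving an actor whose coin shows heads. The resulting law $P'$ is dissociated, and its target satisfies
$$
\theta'\le\theta-\tfrac12\sum_{a:\,d_a\cap J\ne\varnothing}\omega_aEO_a .
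$$
With probability $2^{-|J|}$ all coins show tails, so $P'\ge2^{-|J|}P$ as measures. Hence
$$
P(L>\theta')\le2^{|J|}P'(L>\theta')\le2^{|J|}\alpha\le1/2,
$$
which proves the claim. ∎
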